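# Identifying Shared Responses under Signal-Dependent Noise: A Sharp Threshold for MultiView ICA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-subject recordings are often described as subject-specific mixtures of shared independent sources. The identifiability theorem of MultiView ICA supports this description when the noise is Gaussian and independent of the sources. However, a subject's deviation from the shared response may depend on the response itself. We study a model in which each of $m$ subjects has independent noise of arbitrary law, plus symmetric noise whose law depends arbitrarily on the sources. The noise need not have any moments. For sources with densities and enough moments, identifiability holds under every such noise if and only if $m\ge3$ and at most one source matches a Gaussian up to order $2^m-1$. The multi-view method of moments reaches only order $m$. If one subject is free of signal-dependent noise, plain non-Gaussianity suffices, without moment assumptions. If $a$ subjects have symmetric noise and $b$ have noise that is only centred, the exact order is $2^a(b+1)-1$.

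## 1 Introduction

When several people watch the same movie, part of their brain activity is common to all of them. This shared response is hard to predict from the stimulus, so it is usually extracted by unsupervised methods. The extracted components can be interpreted only if the distribution of the data determines them.

Independent component analysis (ICA) obtains such a guarantee from non-Gaussianity [2]. Richard et al. [1] extended it to groups with MultiView ICA, in which each subject observes an invertible mixture of the shared sources plus Gaussian noise. Their Proposition 1 states that the mixing matrices are unique up to one scale and permutation matrix, common to all subjects. Later work allows subject-specific noise levels [3] and individual sources [4]. Arbitrary noise independent of the sources is also understood, under tail or moment conditions [5, 6].

However, independence between noise and sources is restrictive. It fails as soon as a subject's response has a randomly fluctuating gain. For signal-dependent noise of unknown law, the closest guarantee we know is that of Anandkumar et al. [7]: three views identify skewed sources, and four identify sources with nonzero excess kurtosis. Their method multiplies one observation from each view, so a moment of order $r$ costs $r$ views.

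We show that, for symmetric noise, the cost is $\max(3,\lceil\log_2(r+1)\rceil)$ views, and that no method can do better. The positive result allows noise without a mean, and noise amplitudes that are coupled across subjects. The counterexamples exist even when subjects are independent given the sources.

**Contribution.** Section 2 introduces the model and states an identifiability result that contains Proposition 1 of [1] for every $m\ge2$. It then gives a matching converse and the exact threshold when some noises are skewed. Section 3 relates these results to earlier work, and Section 4 works through examples.

## 2 MultiView ICA with signal-dependent noise

**Notation.** We write $\kappa_l(z)$ for the $l$-th cumulant of $z$, $A^\dagger$ for the pseudo-inverse of $A$, and $\mathrm i=\sqrt{-1}$. A variable is *Gaussian up to order $r$* if it has a finite $r$-th moment and $\kappa_3=\dots=\kappa_r=0$. *The proofs are in Appendix B, which uses a construction given in Appendix A.*

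### 2.1 Model and identifiability

The data $\mathbf x^i\in\mathbb R^{p_i}$ of $m\ge2$ subjects follow

$$\boxed{\ \mathbf x^i=A^i\mathbf s+\boldsymbol\eta^i+\mathbf n^i,\qquad i=1,\dots,m.\ }\tag{1}$$

The entries of $\mathbf s\in\mathbb R^k$ are independent and non-constant, and each $A^i\in\mathbb R^{p_i\times k}$ has rank $k$. The noise satisfies two conditions.

- **(N1)** The $m+1$ vectors $\boldsymbol\eta^1,\dots,\boldsymbol\eta^m$ and $(\mathbf s,\mathbf n^1,\dots,\mathbf n^m)$ are independent.
- **(N2)** For each $i$, replacing $\mathbf n^i$ by $-\mathbf n^i$ does not change the law of $(\mathbf s,\mathbf n^1,\dots,\mathbf n^m)$.

The term $\boldsymbol\eta^i$ has any law, and covers sensor noise, artifacts and individual sources. The term $\mathbf n^i$ is the signal-dependent noise. For instance, $\mathbf n^i=G^i(\mathbf s,\omega)\boldsymbol\xi^i$ satisfies (N2) for any matrix-valued functions $G^i$ and any hidden state $\omega$, if the $\boldsymbol\xi^i$ are symmetric and independent of each other and of $(\mathbf s,\omega)$. The model of [1] is the case $p_i=k$, $\mathbf n^i=0$ and $\boldsymbol\eta^i\sim\mathcal N(0,\sigma^2A^iA^{i\top})$.

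**Proposition 1 (Identifiability).** *Let $(A^i,\mathbf s,\boldsymbol\eta^i,\mathbf n^i)$ and $(A'^i,\mathbf s',\boldsymbol\eta'^i,\mathbf n'^i)$ be two instances of (1), with $k$ and $k'$ sources, that give the same law to $(\mathbf x^1,\dots,\mathbf x^m)$. Suppose that one of the following holds.*

*(a) $m\ge3$ and, for some $3\le r\le2^m-1$, both $\mathbf s$ and $\mathbf s'$ have finite $r$-th moments and at most one $s_j$ is Gaussian up to order $r$.*

*(b) $m\ge3$, $\mathbf n^1=\mathbf n'^1=0$, and at most one $s_j$ is Gaussian.*

*(c) $m=2$, all $\mathbf n^i$ and $\mathbf n'^i$ vanish, and no $s_j$ is Gaussian.*

*Then $k'=k$, and a single scale and permutation matrix $P$ satisfies $A'^i=A^iP$ for every $i$.*

Case (a) is the main result. Cases (b) and (c) use no moments, and together they imply Proposition 1 of [1] for $m\ge2$.

To see where $2^m$ comes from, take scalar observations $y^i=z+n^i$. By (N2), for all signs $\varepsilon_i=\pm1$,

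$$\mathbb E\exp\Big(\mathrm i\sum_i\varepsilon_it_iy^i\Big)=\mathbb E\Big[\exp\Big(\mathrm iz\sum_i\varepsilon_it_i\Big)\prod_i\cos(t_in^i)\Big].$$

The unknown weight $\prod_i\cos(t_in^i)$ does not depend on the signs. With $t_i=2^{i-1}\tau$, the data therefore give the Fourier transform of one reweighted law of $z$ at $2^m$ distinct frequencies. As $\tau\to0$, these values determine $2^m-1$ derivatives of the characteristic function of $z$.

### 2.2 Sharpness of the threshold

The argument above uses only low frequencies. The next result shows that the full distribution of the data gives no better guarantee.

**Proposition 2 (Converse).** *Fix the matrices $A^i$ and the law of $\mathbf s$.*

*(a) Suppose that $s_1,s_2$ have densities, mean zero and unit variance, and are Gaussian up to order $2^m-1$. For every rotation $R$ of the first two coordinates, there are noises $(\mathbf n^i)$ and $(\mathbf n'^i)$, each satisfying (N2) and independent across subjects given $\mathbf s$, such that*

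$$(A^i\mathbf s+\mathbf n^i)_{i\le m}\ \overset{d}{=}\ (A^iR\mathbf s+\mathbf n'^i)_{i\le m}.\tag{2}$$

*(b) If $s_1,s_2$ are standard Cauchy, the same conclusion holds for every $m$.*

*(c) If $m=2$, then for every law of $\mathbf s$ there is a pair of models with the same data distribution for which the conclusion of Proposition 1 fails, even with $\mathbf n^1=\mathbf n'^1=0$.*

Part (b) shows that, although the noise needs no moments, non-Gaussianity of the sources alone is not enough. Parts (a) and (c) lead to a characterization.

**Corollary.** *Consider only models whose sources have densities and finite moments of order $2^m-1$, and fix the $A^i$ and the law of $\mathbf s$. The mixing matrices are identifiable up to a common $P$, for every noise satisfying (N1) and (N2), if and only if $m\ge3$ and at most one source is Gaussian up to order $2^m-1$.*

### 2.3 Robustness to skewed noise

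Some signal-dependent noise, such as counting noise, is not symmetric. Say that a model has *type $(a,b)$*, with $a+b=m$, if all $\boldsymbol\eta^i$ vanish, (N2) is required only for $i\le a$, and

$$\mathbb E[\mathbf n^i\mid\mathbf s,(\mathbf n^j)_{j\ne i}]=0\qquad\text{for }i>a.$$

**Proposition 3 (Mixed noise).** *Let $m=a+b\ge3$ and $D=2^a(b+1)$.*

*(a) Consider two models of type $(a,b)$ with the same data distribution, and let $3\le r\le D-1$. Suppose that, in both, the sources and the noises of subjects $i>a$ have finite $r$-th moments. If at most one $s_j$ is Gaussian up to order $r$, the conclusion of Proposition 1 holds.*

*(b) Suppose that $s_1,s_2$ are bounded, have densities, mean zero and unit variance, and are Gaussian up to order $D-1$. For every rotation $R$ of the first two coordinates, (2) holds for two models of type $(a,b)$. Their noises can be taken independent across subjects given $\mathbf s$, with finite moments of any prescribed order.*

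Each centred subject thus adds one to the factor $b+1$, while each symmetric subject doubles $D$.

## 3 Related Work

**Gaussian noise.** The proof in [1] applies Comon's theorem [2] to each subject. This step is unavailable in (1), where a single subject need not follow an ICA model. Pandeva and Forré [4] add individual sources, which (1) treats as part of $\boldsymbol\eta^i$ and does not try to recover. Heurtebise et al. [8] add delays and dilations. ShICA [3] separates several Gaussian sources when the noise is Gaussian, diagonal in source space and sufficiently diverse. That result is complementary to ours: with unrestricted noise, a rotation of two Gaussian sources cannot be detected. Forré [9] gives a recent account of single-view identifiability.

**Independent noise of unknown law.** Podosinnikova et al. [5] prove two-view identifiability with finite covariances and at most one Gaussian source. They also treat Poisson observations. Gassiat et al. [6] need no noise moments, but assume sources with lighter than Gaussian tails. Proposition 1(c) is a moment-free variant of these results, included to cover $m=2$. Its proof follows the classical Darmois–Skitovich method [10].

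**Multi-view moments.** Anandkumar et al. [7] assume views that are independent given the sources and have linear conditional means. Up to integrability conditions, their identifiability results for independent factors are the cases $a=0$, $m\in\{3,4\}$ of Proposition 3(a), and the extension to $a=0$ and larger $m$ is routine. Our final diagonalization of cumulants is also standard [2, 7]. To our knowledge, the factor $2^a$ and the matching converses are new.

**Repeated measurements.** Recovering a latent law from noisy copies goes back to Kotlarski [11]. Schennach [12] needs only one error to be independent and the other to be conditionally centred. Proposition 1(b) adapts this idea to unknown mixing matrices and symmetric errors without moments. Hu and Schennach [13] allow general errors under injectivity conditions on the noise, which we do not assume. Delaigle and Hall [14] use the fact that independent symmetric noise preserves the phase of a characteristic function. We use a related observation to remove $\boldsymbol\eta^i$.

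**Tools for the converse.** Appendix A borrows the contraction argument behind Weierstrass division [15], and the removal of randomization for atomless measures due to Lyapunov and to Dvoretzky, Wald and Wolfowitz [16].

## 4 Examples

**A fourth moment from three subjects.** Let $y_i=z+n_i$, $i=1,2,3$, have type $(1,2)$ and finite fourth moments. Then $\mathbb E[y_1^2y_2y_3]=\mathbb E[z^4+z^2n_1^2]$ and $\mathbb E[y_1^3y_2]=\mathbb E[z^4+3z^2n_1^2]$. Hence

$$\mathbb E[z^4]=\tfrac12\,\mathbb E[\,3y_1^2y_2y_3-y_1^3y_2\,],$$

however the noise levels depend on $z$.

**Uniform sources.** A uniform variable is Gaussian up to order 3 but not 4. With three centred subjects, $D=4$, and some noise makes two uniform sources impossible to separate. If one of the three subjects is known to have symmetric noise, then $D=6$, and Proposition 3(a) applies with $r=4$.

**Every threshold is attained.** Let $m\ge3$. Add to the standard normal density a small multiple of the Legendre polynomial of degree $2^m$, restricted to $[-1,1]$. The result is Gaussian up to order $2^m-1$ but not $2^m$. For two such sources in model (1), $m+1$ subjects guarantee identifiability in the sense of Proposition 1(a), and $m$ subjects do not.

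## 5 Conclusion

MultiView ICA remains identifiable when the noise has unknown law, has no moments and depends on the sources. Under conditional symmetry, $m\ge3$ subjects give access to the source cumulants of orders $2$ to $2^m-1$, and this order is optimal. The results concern population distributions. The converses are worst-case statements and may use large noise. Finite-sample rates, and a complete classification for sources with few moments, remain open.

## Broader Impact

This work is theoretical and uses no human data. It indicates when components from a group study are determined by the data. High-order cumulants can require very large samples, so identifiability alone does not establish that a particular estimate is reliable.

# APPENDIX

## A Indistinguishable source distributions

In this appendix $m=a+b$ and $D=2^a(b+1)$. All measures are finite, nonzero, absolutely continuous measures on $\mathbb R^2$. Moments of degree less than $D$ include the total mass.

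### A.1 Bounded supports

**Lemma 1.** *Let $\nu,\nu'$ have bounded supports and the same moments of degree less than $D$, and let $N\ge2$ be an integer. There are an even probability density $q(x)\le C(1+\|x\|^2)^{-N}$ and probability densities $q_{i,s}\le\frac32q$, measurable in $s$, even for $i\le a$ and of mean zero for $i>a$, such that for all $x^1,\dots,x^m\in\mathbb R^2$,*

$$\int\prod_{i=1}^mq_{i,s}(x^i-s)\,d\nu(s)=\int\prod_{i=1}^mq(x^i-s)\,d\nu'(s).\tag{3}$$

*Proof.* We first solve an equation between power series, and then substitute derivatives for the variables.

**Step 1: an algebra of series.** Let $u,t_1,\dots,t_m$ be variables in $\mathbb R^2$. Call a monomial $u^\alpha t^\gamma=u^\alpha\prod_it_i^{\gamma_i}$ *admissible* if $|\gamma_i|$ is even for $i\le a$ and $|\gamma_i|\ne1$ for $i>a$. Products of admissible monomials are admissible. The real series $\sum c_{\alpha\gamma}u^\alpha t^\gamma$ in admissible monomials with finite norm $\sum|c_{\alpha\gamma}|\delta^{|\gamma|}$ therefore form a Banach algebra $\mathcal A_\delta$. Let $\mathcal A^0_\delta$ be the subspace where $c_{\alpha0}=0$ for all $|\alpha|<D$.

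For $\delta\le1/m$, the substitution $u=t_1+\dots+t_m$ gives a series in $t$ and does not increase this norm. Write $\Delta\equiv\Delta'$ when two series agree after the substitution. This relation is preserved by sums, products and limits.

**Step 2: reducing the degree in $u$.** For scalar variables $y$ and $\theta_i$, let $H(y,\theta)$ be $(b+1)!$ times the coefficient of $z^{b+1}$ in

$$e^{zy}\prod_{i>a}(1+z\theta_i)e^{-z\theta_i}.$$

The polynomial $H$ is homogeneous of degree $b+1$, and $H(y,0)=y^{b+1}$. None of its monomials has degree one in any $\theta_i$, because $(1+x)e^{-x}$ has no linear term. It vanishes when $y=\sum_{i>a}\theta_i$, because the displayed expression then has degree at most $b$ in $z$.

For $\lambda\in\mathbb R^2$, put $\theta_i=\lambda\cdot t_i$ and consider

$$\prod_{\varepsilon\in\{\pm1\}^a}H\Big(\lambda\cdot u-\sum_{i\le a}\varepsilon_i\theta_i,\ \theta\Big).$$

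As a polynomial in $(u,t)$, this is admissible, homogeneous of degree $D$, and $\equiv0$. It equals $(\lambda\cdot u)^D$ at $t=0$. Extracting the coefficient of $\lambda^\beta$ gives, for each $|\beta|=D$, an admissible homogeneous polynomial $\rho_\beta$ of degree $D$ with

$$u^\beta\equiv\rho_\beta(u,t),\qquad\rho_\beta(u,0)=0.$$

Fix $\delta_0\le1/m$ so small that every $\rho_\beta$ has norm at most $1$ in $\mathcal A_{\delta_0}$. From now on $\delta\le\delta_0$.

For each $|\alpha|\ge D$, fix $\beta\le\alpha$ with $|\beta|=D$. Replace $u^\alpha t^\gamma$ by $u^{\alpha-\beta}t^\gamma\rho_\beta$, and repeat on the resulting monomials. Each replacement lowers the degree in $u$ and does not increase the norm. By linearity and continuity, this defines an operator $\mathrm{Red}$ of norm at most one, whose definition does not depend on $\delta$. For $\Delta\in\mathcal A^0_\delta$,

$$\Delta\equiv\mathrm{Red}\,\Delta=\sum_{|\alpha|<D}c_\alpha(t)u^\alpha,\qquad c_\alpha(0)=0,\qquad\sum_\alpha\|c_\alpha\|\le\|\Delta\|.\tag{4}$$

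**Step 3: a linear equation.** Let $E$ be a bounded Borel set with $\nu(E)>0$. We claim that there is a constant $K_E$, independent of $\delta$, such that every $\Delta\in\mathcal A_\delta^0$ satisfies

$$\Delta\equiv\int_Ee^{u\cdot s}\sum_{\gamma\ne0}d_\gamma(s)t^\gamma\,d\nu(s),\qquad\sup_s\sum_\gamma|d_\gamma(s)|\delta^{|\gamma|}\le K_E\|\Delta\|,\tag{5}$$

for some measurable $d_\gamma$ indexed by admissible monomials.

The series $\Phi_f(u)=\int_Ee^{u\cdot s}f(s)\,d\nu(s)$, with $f$ bounded, are dense in the $\ell^1$ space of series in $u$. Indeed, if a bounded sequence $(y_\alpha)$ annihilates all of them, the entire function $\sum y_\alpha s^\alpha/\alpha!$ vanishes on a subset of $\mathbb R^2$ of positive Lebesgue measure, so all $y_\alpha$ vanish. Density follows from the Hahn–Banach theorem.

For $|\alpha|<D$, choose a bounded $f_\alpha$ with $\|\Phi_{f_\alpha}-u^\alpha\|\le\frac12$. By (4),

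$$\Delta\equiv\sum_\alpha c_\alpha\Phi_{f_\alpha}+\sum_\alpha c_\alpha(u^\alpha-\Phi_{f_\alpha}).$$

The last sum lies in $\mathcal A^0_\delta$ and has norm at most $\|\Delta\|/2$. Iterating gives $\Delta\equiv\sum_\alpha C_\alpha(t)\Phi_{f_\alpha}$, with $C_\alpha(0)=0$ and $\sum\|C_\alpha\|\le2\|\Delta\|$. This is (5), with $K_E=2\max_\alpha\sup|f_\alpha|$.

**Step 4: a product over subjects.** Let $\mathcal M$ be the countable set of products $\pi(t)=\prod_i\pi_i(t_i)$ in which each factor is either $1$ or $1\pm\frac12\delta^{-|\gamma_i|}t_i^{\gamma_i}$, with $t_i^{\gamma_i}$ admissible and non-constant. These products satisfy $\pi(0)=1$ and $\|\pi\|\le(3/2)^m$.

Fix an admissible $t^\gamma\ne1$ and let $J=\{i:\gamma_i\ne0\}$. Averaging $\prod_{i\in J}(1+\frac12\varepsilon_i\delta^{-|\gamma_i|}t_i^{\gamma_i})$ over all signs with a prescribed product gives $1\pm2^{-|J|}\delta^{-|\gamma|}t^\gamma$.

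Suppose that $K_E\|\Delta\|\le2^{-m}$ in (5). Choose the sign of $d_\gamma(s)$ in this average, and give it weight $2^{|J|}\delta^{|\gamma|}|d_\gamma(s)|$. These weights sum to at most one, and we give the remaining weight to $\pi=1$. We obtain measurable probability weights $w_\pi(s)$ with

$$1+\sum_\gamma d_\gamma(s)t^\gamma=\sum_{\pi\in\mathcal M}w_\pi(s)\,\pi(t).$$

Cut $E$ into finitely many cells of small diameter. Since $\nu$ is atomless, each cell $C$ can be split into sets of measures $\int_Cw_\pi\,d\nu$, $\pi\in\mathcal M$. Put $\pi_s=\pi$ on the set indexed by $\pi$. Then

$$\Delta\equiv\int_Ee^{u\cdot s}(\pi_s-1)\,d\nu+\widetilde\Delta,\qquad\widetilde\Delta=\int_Ee^{u\cdot s}\Big(\sum_\pi w_\pi(s)\pi-\pi_s\Big)d\nu\in\mathcal A^0_\delta.\tag{6}$$

The last bracket is bounded in norm and integrates to zero on each cell. The map $s\mapsto e^{u\cdot s}\in\mathcal A_\delta$ is uniformly continuous on $E$. Hence $\|\widetilde\Delta\|$ can be made arbitrarily small by refining the cells.

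We now remove this error. Partition the support of $\nu$ into sets $E_1,E_2,\dots$ of positive measure. The series $\Delta_0=\int e^{u\cdot s}\,d(\nu'-\nu)$ lies in $\mathcal A^0_\delta$ because the moments match. Every monomial of $\Delta_1=\mathrm{Red}\,\Delta_0$ involves $t$, so $\|\Delta_1\|\le(\delta/\delta_0)\|\Delta_0\|$. Fix $\delta$ so that $K_{E_1}\|\Delta_1\|\le2^{-m}$.

Inductively, apply (6) to $\Delta_l$ on $E_l$ and call the error $\Delta_{l+1}$. Choose the cells so that $K_{E_{l+1}}\|\Delta_{l+1}\|\le2^{-m}$ and $\|\Delta_{l+1}\|\le1/l$. Summing over $l$ gives $\Delta_0\equiv\int e^{u\cdot s}(\pi_s-1)\,d\nu$. In other words,

$$\int\prod_ie^{t_i\cdot s}\pi_{s,i}(t_i)\,d\nu(s)=\int\prod_ie^{t_i\cdot s}\,d\nu'(s).\tag{7}$$

**Step 5: from series to densities.** Let $g(x)=(1+\|x\|^2)^{-N}$. Let $h$ be the square of a nonzero real even function whose Fourier transform is smooth and compactly supported. Then $\hat h$ is also smooth and compactly supported.

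Up to a constant, $(1+\|y\|^2)^{N+2}|\partial^\gamma h(y)|$ is bounded by the $L^1$ norm of $(1-\nabla^2)^{N+2}(\xi^\gamma\hat h(\xi))$, which is at most $C_1^{|\gamma|+1}$. Moreover, $g(x-y)/g(x)$ and its inverse are at most $2^N(1+\|y\|^2)^N$. So $q_0=g*h$ satisfies $q_0\ge cg$ for some $c>0$, and $|\partial^\gamma q_0|\le C_2^{|\gamma|+1}g$. Dilating and normalizing $q_0$ gives an even density $q$ with the required decay and

$$|\partial^\gamma q|\le\delta^{|\gamma|}q\qquad\text{for all }\gamma.$$

Put $q_{i,s}=\pi_{s,i}(-\partial)q$. It lies between $q/2$ and $3q/2$ and integrates to one. For $i\le a$ it is even, since only derivatives of even order occur. For $i>a$ it has mean zero by integration by parts, since no derivative of order one occurs.

Finally, $t^\gamma\mapsto\prod_i(-\partial)^{\gamma_i}q(x^i)$ extends to a bounded linear functional on series in $t$. The derivative bound makes the Taylor series of $q$ and of its derivatives converge to them everywhere. The functional therefore sends $\prod_ie^{t_i\cdot s}\pi_{s,i}(t_i)$ to $\prod_iq_{i,s}(x^i-s)$. Applying it to (7) gives (3). ∎

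### A.2 Unbounded supports

Write $Q^+$ and $Q^-$ for the positive and negative parts of $Q$.

**Lemma 2.** *Suppose that $\mu,\mu'$ satisfy the following condition.*

**(H)** *Every polynomial $Q$ of degree less than $D$ with $\int Q^+d\mu+\int Q^-d\mu'<\infty$ is integrable for both measures, with equal integrals.*

*Then there are disjoint bounded sets $B_1,B_2,\dots$ carrying $\mu$, and disjoint bounded sets $B'_1,B'_2,\dots$ carrying $\mu'$, such that $\mu|_{B_l}$ and $\mu'|_{B'_l}$ are nonzero and have the same moments of degree less than $D$.*

*Proof.* By (H), the total masses agree. Let $\phi$ be the vector of monomials of degree less than $D$, and let $B$ be a ball carrying at least half of the mass of $\mu$. Let $\mathcal K$ be the convex set of vectors $\int g\phi\,d\mu-\int g'\phi\,d\mu'$, where $g,g'$ are measurable with bounded supports, $\frac14\mathbf 1_B\le g\le\frac34$ and $0\le g'\le\frac34$.

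For a nonzero polynomial $Q=c\cdot\phi$,

$$\sup_{y\in\mathcal K}c\cdot y=\tfrac34S-\tfrac14\int_BQ^-d\mu,\qquad S=\int Q^+d\mu+\int Q^-d\mu'.$$

If $S=\infty$, the supremum is infinite. Otherwise (H) gives $S=\int Q^-d\mu+\int Q^+d\mu'$. The supremum is then at least $S/2$, and $2S=\int|Q|\,d(\mu+\mu')>0$. The supremum is thus positive for every $c\ne0$, and finite-dimensional separation gives $0\in\mathcal K$.

Lyapunov's theorem [16] states that, for an atomless finite measure, an integrable vector function $\phi$ and $0\le g\le1$, the integral of $g\phi$ equals the integral of $\phi$ over some measurable set. Apply it on the supports of a pair $g,g'$ representing $0$. This gives bounded sets $B_1,B'_1$ with equal moments, carrying between $1/8$ and $3/4$ of the mass.

The remaining measures are nonzero and still satisfy (H), so we can repeat. After $l$ steps, a fraction at most $(7/8)^l$ of the mass is left. ∎

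## B Proofs of Section 2

All logarithms below are principal logarithms of quantities close to $1$.

### B.1 Proof of Proposition 1

**Symmetrization.** Subtracting an independent copy of the data gives another instance of (1) with the same matrices. Its sources are non-constant. By Cramér's theorem, which says that independent summands of a Gaussian variable are Gaussian, they are Gaussian exactly when the original sources are. The new $\boldsymbol\eta^i$ are symmetric, so any of them can be absorbed into $\mathbf n^i$.

**Lemma 3 (Alignment).** *If $m\ge3$, two instances of (1) with the same data distribution have $k'=k$ and $A'^i=A^iT$ for a single invertible $T$.*

*Proof.* Symmetrize and absorb all $\boldsymbol\eta^i,\boldsymbol\eta'^i$. Take distinct subjects $1,i,j$ and vectors $\alpha,\beta$ with $A^{1\top}\alpha+A^{i\top}\beta=0$. Put $v=A'^{1\top}\alpha+A'^{i\top}\beta$ and choose $\gamma$ with $A'^{j\top}\gamma=v$. Let

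$$Y=\alpha\cdot\mathbf x^1+\beta\cdot\mathbf x^i,\qquad Z=\gamma\cdot\mathbf x^j.$$

In the first model, flipping $\mathbf n^1$ and $\mathbf n^i$ sends $(Y,Z)$ to $(-Y,Z)$. Hence $\mathbb E[\tanh Y\tanh Z]=0$.

In the second model, $Y=z+w_1$ and $Z=z+w_2$, where $z=v\cdot\mathbf s'$ and the noise terms $w_1,w_2$ can be flipped separately. Therefore

$$0=\mathbb E[h(z,w_1)h(z,w_2)],\qquad h(z,w)=\tfrac12\big(\tanh(w+z)-\tanh(w-z)\big).$$

The integrand is positive when $z\ne0$ and zero otherwise. So $z=0$ almost surely, which forces $v=0$.

Exchanging the two models shows that the stacked matrices $(A^1;A^i)$ and $(A'^1;A'^i)$ have the same range. Thus $k'=k$ and $(A'^1;A'^i)=(A^1;A^i)T$, where $T=(A^1)^\dagger A'^1$ does not depend on $i$. ∎

**Lemma 4 (Cumulants).** *Let $m\ge3$ and $2\le r\le2^m-1$. Suppose that the scalar families $(z+\eta^i+n^i)_i$ and $(z'+\eta'^i+n'^i)_i$ satisfy (N1) and (N2) and have the same law. If $z,z'$ have finite $r$-th moments, then $\kappa_l(z)=\kappa_l(z')$ for $2\le l\le r$.*

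*Proof.* Let $F(u,t)=\mathbb E[e^{\mathrm iuz}\prod_i\cos(t_in^i)]$, and let $F'$ be its analogue in the second model. Near the origin, put $L=\log F-\log F'$ and $g_i(x)=\log\mathbb Ee^{\mathrm ix\eta'^i}-\log\mathbb Ee^{\mathrm ix\eta^i}$. Equality of the characteristic functions of the data reads

$$L\Big(\sum_it_i,\ t\Big)=\sum_ig_i(t_i).\tag{8}$$

The function $\operatorname{Re}g_i$ is even and $\theta_i=\operatorname{Im}g_i$ is odd. Since $L(0,t)$ is real, $\sum_i\theta_i(t_i)=0$ whenever $\sum_it_i=0$. Using two nonzero coordinates shows that all $\theta_i$ coincide. Using three shows that their common value is additive near zero. By continuity, $\theta_i(x)=cx$ for a constant $c$.

As $L$ is even in each $t_i$, (8) shows that $u\mapsto L(u,t)-\mathrm icu$ takes the same value at all points $\sum_i\varepsilon_it_i$. For $t_i=2^{i-1}\tau$, these are $2^m$ distinct points of $[-2^m\tau,2^m\tau]$. Let $2\le l\le r$. By Rolle's theorem, the real and imaginary parts of $\partial_u^lL(\cdot,t)$ each vanish somewhere in this interval.

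By dominated convergence, with bounds $|z|^l$ and $|z'|^l$, the derivative $\partial_u^lL$ is jointly continuous in $(u,t)$. Letting $\tau\to0$ gives $0=\partial_u^lL(0,0)=\mathrm i^l(\kappa_l(z)-\kappa_l(z'))$. ∎

**Case (a).** Take $T$ from Lemma 3. For each $v\in\mathbb R^k$, apply Lemma 4 to the projections $v\cdot(A^i)^\dagger\mathbf x^i$ of the original, unsymmetrized data. This gives

$$\kappa_l(v\cdot\mathbf s)=\kappa_l(v\cdot T\mathbf s'),\qquad2\le l\le r.\tag{9}$$

Rescale the sources of both models to unit variance. Then (9) with $l=2$ shows that $T$ is orthogonal. If $T_j$ are its columns, (9) becomes $\sum_j\kappa_l(s_j)v_j^l=\sum_j\kappa_l(s'_j)(T_j\cdot v)^l$. Take Hessians in $v$, divide by $l(l-1)$ and sum over $3\le l\le r$:

$$\operatorname{diag}\big(h_j(v_j)\big)=T\Lambda(v)T^\top,\qquad h_j(x)=\sum_{l=3}^r\kappa_l(s_j)x^{l-2},$$

where $\Lambda(v)$ is diagonal. At most one $h_j$ is constant, so we can choose $v$ such that the numbers $h_j(v_j)$ are distinct. The columns of $T$ are then eigenvectors of a diagonal matrix with distinct entries. Hence $T$ is a signed permutation.

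**Case (b).** Symmetrize, take $T$ from Lemma 3, and absorb $\boldsymbol\eta^2,\boldsymbol\eta'^2$. The pair $((A^1)^\dagger\mathbf x^1,(A^2)^\dagger\mathbf x^2)$ has the form $(\mathbf s+\boldsymbol\eta,\ \mathbf s+\mathbf n)$, where $\boldsymbol\eta$ is independent of $(\mathbf s,\mathbf n)$. Its characteristic function at $(t,v)$ is

$$\mathbb E[e^{\mathrm it\cdot\boldsymbol\eta}]\,F(t+v,v),\qquad F(u,v)=\mathbb E[e^{\mathrm iu\cdot\mathbf s}\cos(v\cdot\mathbf n)].$$

The second model has the same form, with $T\mathbf s'$ in place of $\mathbf s$. With $L=\log F-\log F'$, it follows that $L(t+v,v)$ does not depend on $v$ near the origin. Since $L$ is even in its second argument, $L(t+v,v)=L(t-v,v)$.

For small $u$, take $v=u/(2N)$ and $t=v,3v,\dots,(2N-1)v$. Chaining these equalities gives $L(u,v)=L(0,v)$, and $N\to\infty$ gives $L(u,0)=0$. If $\psi_j$ and $\chi_l$ are the log-characteristic functions of $s_j$ and $s'_l$, we have shown that, near zero,

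$$\sum_j\psi_j(u_j)=\sum_l\chi_l\big((T^\top u)_l\big).\tag{10}$$

We take derivatives in the sense of distributions. If $\psi_j'''=0$ near zero, then $\psi_j(x)=-cx^2$ there, with $c\ge0$. The variable $s_j$ then has all the moments of a centred Gaussian, and these determine its law. Consequently, $\psi_j'''$ vanishes near zero only for a Gaussian source. Likewise, neither $\psi_j''$ nor $\chi_l''$ vanishes on a neighbourhood of zero, since the sources are non-constant.

Let $U=T^{-\top}$. Differentiating (10) along two different columns $l,l'$ of $U$ gives

$$\sum_jU_{jl}U_{jl'}\,\psi_j''(u_j)=0.$$

A further derivative in $u_j$ shows that $U_{jl}U_{jl'}=0$ for every non-Gaussian $s_j$. At most one term of the sum remains, so its coefficient also vanishes. Each row of the invertible matrix $U$ therefore has exactly one nonzero entry, and $T$ is a scale and permutation matrix.

**Case (c).** The proof of (b) used a third subject only to obtain $T$, so it suffices to replace Lemma 3. After symmetrization, there are continuous functions $g_1,g_2$ such that, near zero,

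$$\sum_j\psi_j\big((A^{1\top}t_1+A^{2\top}t_2)_j\big)-\sum_l\chi_l\big((A'^{1\top}t_1+A'^{2\top}t_2)_l\big)=g_1(t_1)+g_2(t_2).$$

Suppose that $A'^{1\top}\alpha+A'^{2\top}\beta=0$, and put $v=A^{1\top}\alpha+A^{2\top}\beta$. Choose $\alpha_j,\beta_j$ so that $A^{1\top}\alpha_j=A^{2\top}\beta_j$ is the $j$-th basis vector. Differentiating along $(\alpha,\beta)$, $(\alpha_j,0)$ and $(0,\beta_j)$ gives $v_j\psi_j'''=0$. Hence $v=0$, and the range of $(A^1;A^2)$ is contained in that of $(A'^1;A'^2)$.

Next suppose that $A^{1\top}\alpha=0$, and choose $\beta$ so that $A'^{2\top}\beta$ is the $l$-th basis vector. Differentiating along $(\alpha,0)$ and $(0,\beta)$ gives $(A'^{1\top}\alpha)_l\,\chi_l''=0$. Thus $A'^{1\top}\alpha=0$, and so $k'\le k$. The two stacked ranges are therefore equal, which provides $T$. ∎

### B.2 Proof of Proposition 2 and of the Corollary

For (a) and (b), use Appendix A with $a=m$, $b=0$ and $D=2^m$. Let $\mu$ be the law of $(s_1,s_2)$ and $\mu'$ its image under the rotation. We first check (H).

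In case (a), the moments of $\mu$ of degree less than $D$ are those of $\mathcal N(0,I_2)$. They are invariant under rotation, so (H) holds.

In case (b), we show that $\int Q^+d\mu+\int Q^-d\mu'=\infty$ for every non-constant $Q$, which implies (H). If $Q$ has degree one, then $Q(s_1,s_2)$ is Cauchy and the first integral is infinite. If $Q$ has degree at least two, then far out in some open cone either $Q\ge c\|s\|^2$ or $Q\le-c\|s\|^2$, with $c>0$. Both densities are at least a positive multiple of $(1+\|s\|^2)^{-2}$, so one of the two integrals diverges.

Apply Lemma 2, and then Lemma 1 to each pair $\mu|_{B_l},\mu'|_{B'_l}$. This gives even densities $q^{(l)}_{i,s}$ and $q^{(l)}$. Given the sources, with $s=(s_1,s_2)$, draw $\xi^1,\dots,\xi^m$ independently from the $q^{(l)}_{i,s}$ when $s\in B_l$. Draw $\xi'^1,\dots,\xi'^m$ independently from $q^{(l)}$ when $Rs\in B'_l$. Summing (3) over $l$ gives

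$$(s+\xi^i)_i\overset d=(Rs+\xi'^i)_i.$$

The other sources are independent of both families. Setting $\mathbf n^i=A^i(\xi^i,0,\dots,0)^\top$, and likewise for $\mathbf n'^i$, proves (2).

For (c), let $\tilde{\mathbf s}$ be an independent copy of $\mathbf s$, and put $\mathbf x^1=A^1(\mathbf s+\tilde{\mathbf s})$ and $\mathbf x^2=A^2\mathbf s$. This is model (1) with $\boldsymbol\eta^1=A^1\tilde{\mathbf s}$ and no other noise. It is also model (1) with

$$\mathbf s'=\mathbf s+\tilde{\mathbf s},\qquad A'^1=A^1,\qquad A'^2=\tfrac12A^2,\qquad\mathbf n'^2=\tfrac12A^2(\mathbf s-\tilde{\mathbf s}),$$

where (N2) follows by exchanging $\mathbf s$ and $\tilde{\mathbf s}$. A common $P$ would have to equal both $I$ and $I/2$.

In the Corollary, sufficiency is Proposition 1(a) with $r=2^m-1$. Necessity of $m\ge3$ is part (c). If two sources are Gaussian up to order $2^m-1$, standardize them by rescaling columns and moving their means into the $\boldsymbol\eta^i$. Then apply part (a) with a rotation by $45^\circ$. ∎

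### B.3 Proof of Proposition 3

**Part (a).** Let $f^i_\tau(y)=\sin(\tau y)/\tau$ for $i\le a$, and $f_\tau^i(y)=y$ for $i>a$. Fix $i\ne j$ and consider $\mathbb E[f^i_\tau(\alpha\cdot\mathbf x^i)f^j_\tau(\beta\cdot\mathbf x^j)]$. Write each argument as $z+w$, with $z$ the signal and $w$ the noise. Inside the expectation, a centred factor can be replaced by $z$, and a symmetric factor by $\sin(\tau z)\cos(\tau w)/\tau$. Dominated convergence as $\tau\to0$ gives

$$A^iCA^{j\top}=A'^iC'A'^{j\top}\qquad(i\ne j),$$

where $C=\mathbb E[\mathbf s\mathbf s^\top]$ and $C'=\mathbb E[\mathbf s'\mathbf s'^\top]$ are positive definite. Comparing ranges gives $k'=k$ and $A'^i=A^iT^i$ with $T^i$ invertible. Then $C=T^iC'T^{j\top}$ for all $i\ne j$. Since $m\ge3$, all $T^i$ equal one matrix $T$.

Now project the data as in B.1, obtaining $z+n^i$ and $z'+n'^i$ with $z=v\cdot\mathbf s$ and $z'=v\cdot T\mathbf s'$. Let

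$$\Delta(u,t)=\mathbb E\,e^{\mathrm i(uz+\sum_it_in^i)}-\mathbb E\,e^{\mathrm i(uz'+\sum_it_in'^i)}.$$

Then $\Delta(\sum_it_i,t)=0$, and $\Delta$ is even in each of $t_1,\dots,t_a$. Its derivatives of order at most $r$ in $(u,t_{a+1},\dots,t_m)$ are jointly continuous in all variables.

For $l\le\min(b,r)$, differentiate the identity $\Delta(\sum_it_i,t)=0$ once in each of $l$ distinct variables $t_i$ with $i>a$, and set $t_{a+1}=\dots=t_m=0$. Every term containing a factor $n^i$ or $n'^i$ has expectation zero, by conditional centring. Using evenness, we obtain for all signs

$$\partial_u^l\Delta\Big(\sum_{i\le a}\varepsilon_it_i,\ (t_1,\dots,t_a,0,\dots,0)\Big)=0.$$

Take $t_i=2^{i-1}\tau$ for $i\le a$. As a function of $u$, $\Delta$ then has at least $2^a(\min(b,r)+1)\ge r+1$ zeros in $[-2^a\tau,2^a\tau]$, counted with multiplicity. Apply Rolle's theorem to its real and imaginary parts, and let $\tau\to0$. This gives $\partial_u^l\Delta(0,0)=0$ for all $l\le r$. So $z$ and $z'$ have the same first $r$ moments. Hence (9) holds, and the argument following (9) finishes the proof.

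**Part (b).** The law of $(s_1,s_2)$ and its rotation have bounded supports and the same moments of degree less than $D$. Apply Lemma 1 to this pair and define the noises as in B.2. Both models have type $(a,b)$, and their noises have finite moments of every order less than $2N-2$, where $N$ is arbitrary. ∎
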